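# The Query Exponent of Robust Multi-Submodular Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum Robust Multi-Submodular Cover (MinRF) asks for a smallest set that keeps $m$ monotone submodular functions above their thresholds after any $r$ removals. We ask how many queries are needed if the output may lose an $\alpha$ fraction of each threshold and must survive only $t\le r$ removals, while its size is still compared with the optimum for $r$. For $t=\lfloor\beta r\rfloor$ we determine the exact exponential rate. It is an explicit entropy expression $I(\alpha,\beta)$, positive exactly when $\beta>\alpha$. Just above this rate, the ratio is $O(1+\frac{\ln m}{r})$ for $\beta<1$ and $O(\ln m+r)$ for $\beta=1$. Just below it, no algorithm improves by more than a constant factor on returning the whole ground set. We also locate the boundary of polynomial time, at $t=\alpha r+\Theta((r^2\ln n)^{1/3})$ for a ground set of size $n$.

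## 1 Introduction

A submodular cover is a set on which a monotone submodular function reaches a prescribed value. Nguyen and Thai (2021) introduced a version with several functions and adversarial failures, which models seed selection for several groups when some seeds may not cooperate. After truncating and rescaling the functions, it reads as follows.

**Definition 1 (MinRF).** The input is a set $V$ of size $n$, monotone submodular functions $f_1,\dots,f_m:2^V\to[0,1]$ given by value oracles, and an integer $1\le r<n$. A set $S$ is *$(t,\alpha)$-robust* if $f_i(S\setminus X)\ge1-\alpha$ for all $i$ and all $|X|\le t$. The goal is a smallest $(r,0)$-robust set $S^*$. We write $OPT=|S^*|$.

Their algorithm returns an $(r,\alpha)$-robust set with ratio $O(r\ln\frac m\alpha+r^2\ln n)$. It enumerates $r$-subsets of its current solution, so it can take $n^{\Theta(r)}$ queries. They also show that deciding exact feasibility takes exponentially many queries in $r$. However, the hidden removal in their hard instance loses only a fraction $1/(3(n-r))$ of the threshold, so that bound says nothing for fixed $\alpha$.

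The notion of $(t,\alpha)$-robustness has two parameters, and only $\alpha$ has been used to relax the problem. We relax both and ask: *how many queries does it take to find a $(t,\alpha)$-robust set of size comparable to $OPT$?*

**Contribution.** Let $\mathrm H$ be the binary entropy in nats, and define

$$J(\alpha,\beta,z)=(1+z)\,\mathrm H\!\Big(\frac{\beta}{1+z}\Big)-\mathrm H(\beta-\alpha z)-z\,\mathrm H(\alpha),\qquad I(\alpha,\beta)=\max_{0\le z\le(\beta/\alpha-1)_+}J(\alpha,\beta,z).$$

For fixed $\alpha$ we prove the following.

- **The exact exponent.** For $t=\lfloor\beta r\rfloor$, time $\exp((I+\epsilon)r)\,\mathrm{poly}(n,m)$ gives ratio $O(1+\frac{\ln m}r)$ if $\beta<1$ and $O(\ln m+r)$ if $\beta=1$ (Theorem 6). With $\exp((I-\epsilon)r)$ queries the ratio is $\Omega(n/r)$, even for one function (Theorem 1).
- **The boundary of polynomial time.** For $t=\alpha r+s$, the exponent is $\Theta(s^3/r^2)$, up to polynomial factors in the running time (Theorems 2 and 6). Polynomial time thus reaches $s=\Theta((r^2\ln n)^{1/3})$ and no further.

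The case $\beta=1$ is the problem of Nguyen and Thai. For $\alpha=0.1$, the value used in their experiments, the optimal base is $\exp I(0.1,1)\approx2.165$. For $\alpha=1/2$ it is $1.08$. Neither depends on $n$ or $OPT$.

The lower bound uses a symmetric instance on which uniform sampling is the natural strategy. The main work is to show that no submodular function is harder than this instance (Theorem 4).

## 2 Preliminaries

### 2.1 Related Work

For $r=0$, the greedy analysis goes back to Wolsey (1982); see Bajpai, Chekuri and Kulkarni (2025) for recent work on several constraints. Orlin, Schulz and Udwani (2018) study robust maximization. For matroids, Adjiashvili, Stiller and Zenklusen (2015) approximate covers against an explicit list of removals. Bentert et al. (2025) and Kundu, Nandi and Saurabh (2026) give exact algorithms parameterized by both the rank and $r$.

Finding a harmful removal is an interdiction problem. That this is easy for $t<\alpha r$ follows from the Lagrangian method of Burch et al. (2003) and Chestnut and Zenklusen (2017). The same linear threshold governs robust subspace recovery (Hardt and Moitra 2013). Our results concern what happens beyond it.

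Our hard instance adapts the planted pair of Svitkina and Fleischer (2011). Esmer et al. (2024) obtain optimal exponents from hypergeometric tails in a different oracle model, with $n$ as the parameter. Kulik and Shachnai (2020) analyze random branching through relative entropy. Our peeling processes are related to random contraction (Karger 1993; Chandrasekaran, Xu and Yu 2018) and to greedy peeling (Chen et al. 2025).

Section 4 combines a strengthening of Wolsey's inequalities with round-or-cut (Carr et al. 2000), the relaxation method (Agmon 1954), and the subsampling argument of Clarkson and Shor (1989). To our knowledge, neither the exponent $I$ nor the window of width $r^{2/3}$ was known.

### 2.2 Definitions & Complexity

An instance is *feasible* if $S^*$ exists. We assume that some $f_i(\emptyset)<1$. Then $OPT>r$, so returning $V$ has ratio below $n/r$. We write $\Delta_ef(A)=f(A\cup\{e\})-f(A)$. Oracle calls and real arithmetic have unit cost. Hidden constants may depend on the fixed parameters $\alpha,\beta,\epsilon$.

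**Definition 2.** A *loss function* on $S$ is a monotone supermodular function $g:2^S\to[0,1]$. A *$\lambda$-core* of $g$ is a maximizer $K$ of $g(K)-\lambda|K|$.

For every $S$ and $i$, the map $Y\mapsto1-f_i(S\setminus Y)$ is a loss function. A core can be computed deterministically in polynomial time by submodular minimization (Schrijver 2000).

**Lemma 1.** *For $\lambda>0$, a $\lambda$-core satisfies $|K|\le1/\lambda$, and $g(X\cap K)\ge g(X)-\lambda|X|$ for all $X$.*

*Proof.* Comparing $K$ with $\emptyset$ gives $\lambda|K|\le1$. Supermodularity and the choice of $K$ give $g(X)-g(X\cap K)\le g(X\cup K)-g(K)\le\lambda|X\setminus K|$. ∎

Let $\mathrm{KL}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. For $\rho(y)=\frac{\beta-\alpha y}{1+z-y}$, the derivative of $(1+z-y)\mathrm H(\rho(y))$ in $y$ is $-\mathrm H(\alpha)-\mathrm{KL}(\alpha\|\rho(y))$. Hence

$$J(\alpha,\beta,z)=\int_0^z\mathrm{KL}\Big(\alpha\,\Big\|\,\frac{\beta-\alpha y}{1+z-y}\Big)\,dy.\tag{1}$$

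For $\beta>\alpha$, it follows that $J$ vanishes at $z=0$ and $z=\beta/\alpha-1$ and is positive between them. So $I>0$ exactly when $\beta>\alpha$. Also, $I$ is continuous on $(0,1)\times(0,1]$, being the maximum of a continuous function over a continuously varying compact interval.

Call an algorithm *correct* if it returns a $(t,\alpha)$-robust set with probability at least $2/3$ on every feasible instance. The next two theorems are proved in the Appendix.

**Theorem 1.** *Fix $0<\alpha<\beta\le1$ and $\epsilon>0$, and let $t=\lfloor\beta r\rfloor$. Let $r$ be large and $n\ge6r/\alpha$. For every correct algorithm making at most $\exp((I(\alpha,\beta)-\epsilon)r)$ queries, there is an instance with $m=1$ and $OPT=O(r)$ on which it returns $\Omega(n)$ elements with probability at least $1/2$.*

**Theorem 2.** *Let $t=\alpha r+s\le r$ with $s\ge2$, and let $n\ge6r$. For every correct algorithm making at most $\frac16\exp\big(\frac{s^3}{128r^2}\big)$ queries, there is an instance with $m=1$ and $OPT\le2r$ on which it returns at least $ns/(16r)$ elements with probability at least $1/2$.*

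In particular, if $s=\omega((r^2\ln n)^{1/3})$, polynomially many queries leave a ratio of $\Omega(n/r^{4/3})$.

## 3 Algorithms for a Given Set

We first consider the task of exposing a set that is not robust.

**Definition 3.** A *$(t,\alpha,\ell,\eta)$-probe with success probability $q$* is a randomized polynomial-time procedure that takes a loss function $g$ and returns a set $Y$ with $|Y|\le\ell$. If some $X$ with $|X|\le t$ has $g(X)>\alpha$, then $\Pr[g(Y)>\eta]\ge q$.

Both of our probes *peel*: they start from a set $U_0$ and drop one element at a time. The *weight* of $e$ in the current set $U$ is $w_U(e)=g(U)-g(U\setminus\{e\})$. By supermodularity, weights never increase as $U$ shrinks.

Throughout this section, fix $X$ with $|X|\le t$ and $g(X)>\alpha$. Let $\Lambda$ be the total weight of the dropped elements of $X$, each weighed when it is dropped.

**Lemma 2.** *The dropped elements have total weight at most $1$, and the final set $U$ satisfies $g(X\cap U)\ge g(X\cap U_0)-\Lambda$.*

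*Proof.* The weights telescope to $g(U_0)-g(U)\le1$. Dropping $e\notin X$ leaves $X\cap U$ unchanged. Dropping $e\in X$ lowers $g(X\cap U)$ by at most $w_U(e)$, by supermodularity. ∎

In each analysis we define a *guided run*, which knows $X$ and keeps $\Lambda$ small. We then bound the probability that the real run imitates it.

### 3.1 Algorithm when $t$ is close to $\alpha r$ (InvPeel)

InvPeel drops elements with probability inversely proportional to their weights. Every element then contributes equally to the expected weight dropped.

> **Algorithm 1: InvPeel.** Input: a loss function $g$ on $S$, and $\ell$.
> 1. Set $U=S$.
> 2. While $|U|>\ell$: drop an element of weight $0$ if there is one. Otherwise drop $e$ with probability proportional to $1/w_U(e)$.
> 3. Return $U$.

**Theorem 3.** *Let $t<\ell$ and $0<\gamma<\alpha<1$. Put $\eta=(\alpha-\gamma)/2$ and $d=(t/\gamma-\ell)_+$. InvPeel is a $(t,\alpha,\ell,\eta)$-probe with success probability $\eta^2\exp(-d^3/(\ell-t)^2)$.*

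*Proof.* The guided run drops elements of weight $0$ as the real run does. At any other step, let $u=|U|$ and $v=|X\cap U|$. Put $\theta=1$ if $v\le\gamma u$, and $\theta=\frac{\gamma(u-v)}{(1-\gamma)v}<1$ otherwise. The guided run multiplies the probabilities of the elements of $X$ by $\theta$ and renormalizes. For the dropped element $e$,

$$\frac{\mathbb E[w_U(e)\mathbf 1_{e\in X}]}{\mathbb E[w_U(e)]}=\frac{\theta v}{\theta v+u-v}\le\gamma .$$

Summing over the steps and using Lemma 2 gives $\mathbb E\Lambda\le\gamma$. By Markov's inequality, $\Lambda<\gamma+\eta$ has guided probability at least $\eta$. On this event, $g(U)\ge g(X\cap U)>\alpha-\gamma-\eta=\eta$.

A step can have $\theta<1$ only if $\ell<u<t/\gamma$, which holds for at most $d$ values of $u$. At such a step, the ratio of guided to real probability lies in $[\theta,1/\theta]$, and

$$\frac1\theta-1=\frac{v-\gamma u}{\gamma(u-v)}\le\frac d{\ell-t}.$$

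Under the real run this ratio has conditional mean $1$. Its conditional second moment is therefore at most $1+d^2/(\ell-t)^2$. So the likelihood ratio of the whole run has second moment at most $\exp(d^3/(\ell-t)^2)$. By Cauchy–Schwarz,

$$\eta^2\le\Pr\nolimits_{\rm guided}[g(U)>\eta]^2\le\Pr\nolimits_{\rm real}[g(U)>\eta]\cdot\exp\big(d^3/(\ell-t)^2\big).\qquad∎$$

### 3.2 Algorithm for general $t$ (ClassPeel)

To reach the exact exponent, we group elements of nearly equal weight and peel uniformly inside one group. Some group always holds at most about its share of $X$. Since weights only decrease, such a group stays usable for a long time, and the whole sequence of groups can be guessed at subexponential cost.

Put $\lambda=\eta/\ell$ and $h=\lceil(1+3\eta)\ell\rceil$. *Class $0$* consists of the elements of $U$ of weight at most $\lambda$. For $j\ge1$, *class $j$* consists of those with weight in $(\lambda(1+\eta)^{j-1},\lambda(1+\eta)^j]$. For constant $\eta$, there are $L=O(\ln\ell)$ classes.

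> **Algorithm 2: ClassPeel.** Input: a loss function $g$, and $\ell,\eta$.
> 1. Let $U$ be a $\lambda$-core $K$ of $g$, and set $j=0$.
> 2. While $|U|>h$:
>    - With probability $1/\ell$, redraw $j$ uniformly among the $L$ classes.
>    - If class $j$ is empty, return $\emptyset$. Otherwise drop a uniformly random element of class $j$.
> 3. Return a uniformly random subset of $U$ of size $\min(\ell,|U|)$.

If $\ell$ is below a sufficiently large constant, we instead return the subset of $K$ of size at most $\ell$ with the largest loss, found by exhaustive search.

**Theorem 4.** *Fix $\alpha\in(0,1)$, $\beta\in(0,1]$ and $\epsilon>0$. There is a constant $\eta>0$ such that, whenever $t\le\beta\ell$, ClassPeel is a $(t,\alpha,\ell,\eta)$-probe with success probability $\exp(-(I(\alpha,\beta)+\epsilon)\ell)$.*

*Proof.* Put $\gamma=\alpha-5\eta$ and $\beta'=\frac{\beta+2\eta}{1+3\eta}<1$. By continuity, we can choose $\eta<\alpha/5$ so that

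$$(1+3\eta)\Big[I(\gamma,\beta')+\mathrm H\Big(\frac1{1+3\eta}\Big)\Big]+\eta\le I(\alpha,\beta)+\frac\epsilon2.\tag2$$

Lemma 1 gives $|K|\le\ell/\eta$ and $g(X\cap K)>\alpha-\eta>\eta$. This settles bounded $\ell$, so assume that $\ell$ is large. There are at most $\ell/\eta$ steps.

**The guided run.** At each step, let

$$\rho=\frac{|X\cap U|+\eta\ell}{|U|}\le\frac{1+\eta}{1+3\eta}<1 .$$

The *surplus* of a class $B$ is $\rho|B|-|B\cap X|$. The surpluses sum to $\eta\ell$. At the first step, and whenever its current class has surplus at most $0$, the guided run *switches* to the first class of largest surplus. That surplus is at least $\eta\ell/L$.

Thus the class $B$ in use is nonempty, and $\pi=|B\cap X|/|B|$ is less than $\rho$. If $\pi\le\gamma$, the guided run drops a uniform element of $B$. Otherwise the step is *tilted*: it drops a uniform element of $B\cap X$ with probability $\gamma$, and a uniform element of $B\setminus X$ with probability $1-\gamma$.

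**(i) There are few switches.** One step lowers $\rho$ by at most the reciprocal of the new $|U|$. This lowers the surplus of the current class by at most $1$. Each element that enters or leaves the class changes the surplus by at most $1$ more.

An element changes class at most $L-1$ times, because its weight never increases, and it is dropped at most once. So the total decrease over the run is at most $|K|(L+1)\le2L\ell/\eta$. Between consecutive switches the decrease is at least $\eta\ell/L$. Hence there are at most $M=1+2L^2/\eta^2$ switches.

Along any guided trajectory, the product of the real probabilities of the choices of $j$ is therefore at least

$$(1-1/\ell)^{\ell/\eta}(\ell L)^{-M}=\exp(-O(\ln^3\ell)).$$

**(ii) The loss is small.** Elements of $X$ dropped from class $0$ contribute at most $t\lambda\le\eta$ to $\Lambda$. In any other class, weights agree within a factor $1+\eta$, and an element of $X$ is dropped with probability at most $\gamma$. By Lemma 2,

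$$\mathbb E\Lambda\le\eta+\gamma(1+\eta)\le\alpha-3\eta .$$

By Markov's inequality, $\Lambda<\alpha-2\eta$ with probability at least $\eta$. In that case Lemma 2 gives $g(X\cap U)>\eta$ at the end of the loop.

**(iii) The tilt is cheap.** At a tilted step, the logarithm of the ratio of guided to real probability for the dropped element is $\ln\frac\gamma\pi$ or $\ln\frac{1-\gamma}{1-\pi}$. Its conditional mean in the guided run is $\mathrm{KL}(\gamma\|\pi)$. It is bounded by a constant, since $\gamma<\pi<\frac{1+\eta}{1+3\eta}$.

By Azuma's inequality and a union bound over the steps, both of the following hold except with guided probability $\exp(-\Omega(\ell))$:

- these logarithms sum to at most $\eta\ell+\sum_{\rm tilted}\mathrm{KL}(\gamma\|\pi)$;
- for every $k$ up to the number of tilted steps, the first $k$ of them drop at least $\gamma k-\eta\ell$ elements of $X$.

Consider a trajectory with both properties and with $d\ge1$ tilted steps. Define

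$$\phi(y)=\frac{\beta'h-\gamma y}{h+d-y}\qquad(0\le y\le d).$$

At the $(k+1)$-st tilted step, at least $d-k$ drops remain, so $|U|\ge h+d-k$. Also,

$$|X\cap U|+\eta\ell\le(\beta+2\eta)\ell-\gamma k\le\beta'h-\gamma k.$$

Hence $\gamma<\pi<\rho\le\phi(k)$ at that step.

Taking $k=0$ shows that $\phi(0)>\gamma$, which means $d/h<\beta'/\gamma-1$. It follows that $\phi$ is increasing, with values in $(\gamma,1)$. The function $\mathrm{KL}(\gamma\|\cdot)$ increases on this interval, so by (1),

$$\sum_{\rm tilted}\mathrm{KL}(\gamma\|\pi)\le\int_0^d\mathrm{KL}(\gamma\|\phi(y))\,dy=hJ(\gamma,\beta',d/h)\le hI(\gamma,\beta').$$

The final bound also holds when $d=0$.

**Combining the bounds.** The trajectories satisfying the events of (ii) and (iii) have guided probability at least $\eta/2$. By (i) and (iii), their real probability is at least

$$\tfrac\eta2\exp\big(-hI(\gamma,\beta')-\eta\ell-O(\ln^3\ell)\big).$$

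After any of them, $g(X\cap U)>\eta$, $|X\cap U|\le\ell$ and $|U|\le h$. Line 3 then returns a superset of $X\cap U$ with probability at least $\binom h\ell^{-1}\ge\exp(-h\,\mathrm H(\ell/h))$. The theorem follows from (2). ∎

## 4 Algorithm for MinRF (AlgT)

We now turn any $(t,\alpha,\ell,\eta)$-probe with $1\le\ell\le r$ and $0<\eta<1$ into an algorithm for MinRF. There can be exponentially many harmful removals, so we cannot repair them one at a time. Instead, AlgT samples $S$ from a fractional point $x$ and uses each harmful removal it finds to move $x$ closer to $S^*$.

Put

$$p=r-\ell+1,\qquad c=\frac4p\Big(\ln(4m)+(r+1)\ln\frac{12}\eta\Big),\qquad P_k=\Big\{x\in[0,1]^V:\sum_ex_e\le k\Big\}.$$

Consider a triple $(i,A,Y)$ with $f_i(A)<1$ and $|Y|\le\ell$. Its vector $a\in[0,1]^V$ is zero on $Y$, and elsewhere

$$a_e=\min\Big\{1,\frac{p\,\Delta_ef_i(A)}{1-f_i(A)}\Big\}.$$

The triple is a *cut* for $x$ if $\langle a,x\rangle<p/2$.

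**Lemma 3.** *Every such vector satisfies $\sum_{e\in S^*}a_e\ge p$.*

*Proof.* Let $B=\{e\in S^*:a_e=1\}$. If $|B|\ge p$, we are done. Otherwise $|Y\cup B|\le r$, so $f_i(S^*\setminus(Y\cup B))=1$. By submodularity, the marginals $\Delta_ef_i(A)$ over $S^*\setminus(Y\cup B)$ sum to at least $1-f_i(A)$. None of the corresponding entries of $a$ is truncated, so they sum to at least $p$. ∎

> **Algorithm 3: AlgT.** For $k=1,\dots,n$, set $x=0$ and run $32n^2$ rounds of the following.
> 1. Put each $e$ in $S$ independently with probability $\min(1,2cx_e)$. Let $W=\{e:2cx_e\ge1\}$. If $|S|>8ck$, skip the round.
> 2. For each $i$, run the probe $\lceil q^{-1}\ln(64n^4)\rceil$ times on $Y\mapsto1-f_i(S\setminus Y)$. If no run returns a set of loss above $\eta$, **return** $S$. Otherwise let $(i,Y)$ come from the first run that does.
> 3. Let $K_i$ be an $\frac\eta{2\ell}$-core of the loss function $Z\mapsto1-f_i(W\setminus Z)$ on $W$. Put $Y_0=Y\cap K_i$.
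> 4. Form $R$ by keeping each element of $S\setminus(W\cup Y)$ with probability $1/2$. Starting from $A=W\setminus Y_0$, add the elements of $R$ in uniformly random order.
> 5. If one of these $|R|+1$ sets $A$ gives a cut $(i,A,Y_0)$, take the first, with vector $a$. **Update** $x$ to the Euclidean projection of $x+\frac p{2n}a$ onto $P_k$.
>
> If no set is returned, report that the instance is infeasible.

The cores are computed deterministically, so $K_1,\dots,K_m$ are determined by $x$.

**Lemma 4.** *For every $x\in P_k$, a round returns or updates with probability at least $1/2$.*

*Proof.* Since $\mathbb E|S|\le2ck$, the round is skipped with probability at most $1/4$. Call the round *idle* if it reaches line 5 and finds no cut. We show that this also has probability at most $1/4$.

Let $R^\circ$ contain each $e\notin W$ independently with probability $cx_e$, and order it uniformly at random. Fix $i$ and $Y_0\subseteq K_i$ with $|Y_0|\le\ell$, and add the elements of $R^\circ$ to $W\setminus Y_0$ in this order. Call $R^\circ$ *bad* for $(i,Y_0)$ if no set along the way gives a cut and the last set has $f_i<1-\eta/2$.

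To bound the probability of this, give the elements of $R^\circ$ independent uniform arrival times in $[0,1]$. An element $e\notin W$ that has not arrived by time $\tau$ arrives at rate $cx_e/(1-cx_e\tau)\ge cx_e$. Let $A_\tau$ be the set at time $\tau$. Put $\Phi_\tau=(1-f_i(A_\tau))^p$ if no cut has been met so far, and $\Phi_\tau=0$ otherwise.

Suppose $\Phi_\tau>0$, and let $a$ be the vector of $(i,A_\tau,Y_0)$. It vanishes on $W\cup A_\tau$, and $\langle a,x\rangle\ge p/2$. For $u\in[0,1]$ we have $1-(1-u)^p\ge\frac12\min(1,pu)$. So the arrival of $e$ lowers $\Phi$ by at least $\Phi_\tau a_e/2$. Therefore

$$\frac d{d\tau}\mathbb E\Phi_\tau\le-\frac{cp}4\,\mathbb E\Phi_\tau,\qquad\text{and so}\qquad\mathbb E\Phi_1\le\exp(-cp/4).$$

By Markov's inequality, $R^\circ$ is bad for $(i,Y_0)$ with probability at most $(2/\eta)^p\exp(-cp/4)$. Since $|K_i|\le2\ell/\eta$, each $i$ has at most $(6/\eta)^\ell$ choices of $Y_0$. Thus

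$$\Pr[R^\circ\text{ is bad for some pair}]\le m(6/\eta)^\ell(2/\eta)^p\exp(-cp/4).\tag3$$

Next, in an idle round $R$ is bad for the pair $(i,Y_0)$ chosen by the algorithm. Indeed, by Lemma 1, adding $(Y\cap W)\setminus K_i$ to $W\setminus Y$ gains at most $\eta/2$. By submodularity it gains no more in the presence of $R$. Hence

$$f_i((W\setminus Y_0)\cup R)\le f_i((W\setminus Y)\cup R)+\tfrac\eta2\le f_i(S\setminus Y)+\tfrac\eta2<1-\tfrac\eta2 .$$

Finally, generate $R^\circ$ by keeping each element of $S\setminus W$ with an independent fair coin. Given $S$ and $(i,Y)$, the event $R^\circ\cap Y=\emptyset$ has probability at least $2^{-\ell}$. Conditioned on it, $R^\circ$ has the law of $R$. So $\Pr[\text{idle}]$ is at most $2^\ell$ times (3). As $\ell+p=r+1$, this is at most $m(12/\eta)^{r+1}\exp(-cp/4)=1/4$. ∎

**Theorem 5.** *AlgT runs in time $q^{-1}\mathrm{poly}(n,m)$. On a feasible instance, with probability at least $1-1/n$, it returns a $(t,\alpha)$-robust set of size at most*

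$$8c\cdot OPT=O\Big(\frac{\ln m+r\ln(2/\eta)}{r-\ell+1}\Big)\cdot OPT.$$

*Proof.* A set that is not $(t,\alpha)$-robust passes line 2 with probability at most $1/(64n^4)$. There are at most $32n^3$ rounds, so such a set is returned with probability at most $1/(2n)$.

It remains to show that AlgT stops with $k\le OPT$. For $k=OPT$, the indicator vector $x^*$ of $S^*$ lies in $P_k$. Lemma 3 gives $\langle a,x-x^*\rangle<-p/2$ at each update. Since $\|a\|^2\le n$,

$$\Big\|x+\frac p{2n}a-x^*\Big\|^2\le\|x-x^*\|^2-\frac{p^2}{2n}+\frac{p^2}{4n}\le\|x-x^*\|^2-\frac1{4n}.$$

Projection onto $P_k$ does not increase the distance to $x^*$. The squared distance starts at no more than $n$, so there are at most $4n^2$ updates. By Lemma 4 and Hoeffding's inequality, all $32n^2$ rounds pass without a return with probability at most $\exp(-9n^2)\le1/(2n)$. ∎

Combining AlgT with the two probes gives the main result.

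**Theorem 6.** *Fix $\alpha\in(0,1)$. On feasible instances, a $(t,\alpha)$-robust set can be found with probability at least $1-1/n$ within the following bounds.*

1. *Fix $\beta\in(0,1]$ and $\epsilon>0$, and let $t\le\beta r$. The time is $\exp((I(\alpha,\beta)+\epsilon)r)\,\mathrm{poly}(n,m)$, and it is polynomial if $\beta<\alpha$. The ratio is $O(1+\frac{\ln m}r)$ if $\beta<1$, and $O(\ln m+r)$ if $\beta=1$.*
2. *Let $t=\alpha r+s\le r$ with $s\ge0$. The time is $\exp(O(s^3/r^2))\,\mathrm{poly}(n,m)$, and the ratio is $O(\ln m+r\ln(2r))$.*

*Proof.* For part 1 with $\beta=1$, use ClassPeel with $\ell=r$.

For $\alpha\le\beta<1$, choose $\kappa\in(\beta,1)$ with $I(\alpha,\beta/\kappa)\le I(\alpha,\beta)+\epsilon/2$, and put $\ell=\lceil\kappa r\rceil$. Use Theorem 4 with $\beta/\kappa$ and $\epsilon/2$. Here $\eta$ is constant and $r-\ell+1\ge(1-\kappa)r$, so Theorem 5 gives the ratio.

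For $\beta<\alpha$, choose $\kappa\in(\beta/\alpha,1)$ and define $\ell$ in the same way. Use Theorem 3 with $\gamma=\beta/\kappa$. Then $d=0$, and both $\eta$ and $q$ are constant.

For part 2, suppose first that $t\le\frac{1+\alpha}2r$. Use Theorem 3 with $\ell=r$ and $\gamma=\alpha(1-\frac1{2r})$. Then $\eta=\alpha/(4r)$, $d\le(2s+1)/\alpha$ and $\ell-t=\Omega(r)$. So $1/q\le O(r^2)\exp(O(s^3/r^2))$.

If instead $t>\frac{1+\alpha}2r$, then $s^3/r^2=\Omega(r)$, and part 1 with $\beta=1$ suffices. ∎

**Tightness.** Theorems 1 and 2 match the two exponents. The term $\frac{\ln m}r$ in the ratio is also necessary. Take a Set Cover instance with $m$ points, make $r+1$ copies of every set, and let $f_i$ indicate whether point $i$ is covered. Then $OPT$ is at most $r+1$ times the optimal cover size, and every $(t,\alpha)$-robust set is a cover. Set Cover is NP-hard to approximate within $(1-\epsilon)\ln m$ (Dinur and Steurer 2014). So for fixed $r$, the ratio $(1-\epsilon)\frac{\ln m}{r+1}$ is NP-hard for every $t\le r$.

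## 5 Conclusion

For fixed $\alpha$, the number of queries needed to approximate MinRF against $\beta r$ removals grows at the exponential rate $I(\alpha,\beta)$. Polynomial time extends past $\alpha r$ by a window of order $(r^2\ln n)^{1/3}$. The query lower bounds are unconditional but concern value oracles, so explicitly given functions may be easier. We do not claim that the ratios for $\beta=1$ or inside the window are optimal. It remains open whether a deterministic algorithm attains the same exponent.

## Appendix: Query Lower Bounds for MinRF

### A.1 The hard instance

**Lemma 5.** *Let $t\le r$, let $d\ge1$ be an integer, and suppose $\alpha<\alpha'\le t/(r+d)$ and $n\ge4r+2d$. Let $\psi$ be the probability that a uniform $t$-subset of an $(r+d)$-set has fewer than $\alpha'd$ elements in a fixed $d$-subset. Then there is an instance with $m=1$ and $OPT\le r+d$ on which every correct algorithm making at most $1/(6\psi)$ queries returns at least $(\alpha'-\alpha)n/2$ elements with probability at least $1/2$.*

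*Proof.* Partition $V$ into $G$ and $C$ with $|G|=r+d$. Then $|C|-r\ge n/2$. Put $b=t-\alpha'd$. For $X,Y\subseteq G$ with $|X|=t$, define

$$g_0(Y)=\frac{(|Y|-r)_+}d,\qquad g_X(Y)=\frac{\max\{0,\ |Y|-r,\ |Y\cap X|-b\}}d .$$

Both functions take values in $[0,1]$, and $g_X(X)=\alpha'$. Moreover,

$$d\,g_X(Y)=\Big(|Y\cap X|-b+\big(|Y\setminus X|-r+b\big)_+\Big)_+ .$$

A nondecreasing convex function of a monotone supermodular function is monotone and supermodular. So $g_0$ and $g_X$ are loss functions. For either choice of $g$, let

$$f_g(A)=\min\Big\{1,\ 1-g(G\setminus A)+\frac{|A\cap C|}{|C|-r}\Big\}.$$

This function is monotone and submodular. The set $C$ is $(r,0)$-robust, so all these instances are feasible. For $g_0$ the set $G$ is also $(r,0)$-robust, so $OPT\le r+d$.

Let $S$ be $(t,\alpha)$-robust for $g_X$. Since $G\setminus(S\setminus X)\supseteq X$,

$$1-\alpha\le f_{g_X}(S\setminus X)\le1-\alpha'+\frac{|S\cap C|}{|C|-r}.$$

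Hence $|S|\ge(\alpha'-\alpha)n/2$.

Now choose $X$ uniformly, and fix $Y\subseteq G$. If $g_X(Y)\ne g_0(Y)$, then $|Y\cap X|>b$ and $|Y\setminus X|<r-b$. Fix an $r$-set $Y'\subseteq G$ that contains $Y$ or is contained in $Y$. In the first case, the first inequality gives $|Y'\cap X|>b$. In the second case, the second inequality gives the same conclusion. So $X$ has fewer than $\alpha'd$ elements in the $d$-set $G\setminus Y'$, an event of probability $\psi$.

The run of the algorithm on $g_0$ is independent of $X$. By a union bound over its queries, the run on $g_X$ with the same random bits is identical with probability at least $5/6$. The latter run returns a robust set with probability at least $2/3$. Both events hold with probability at least $1/2$, and then the output on $g_0$ has the claimed size. ∎

### A.2 Proof of Theorem 1

Let $z\in(0,\beta/\alpha-1)$ attain $I(\alpha,\beta)$. By continuity, choose $\alpha'\in(\alpha,\frac\beta{1+z})$ with $J(\alpha',\beta,z)>I(\alpha,\beta)-\epsilon/2$. Put $d=\lceil zr\rceil$. For large $r$, the hypotheses of Lemma 5 hold, and

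$$\psi=\binom{r+d}t^{-1}\sum_{j<\alpha'd}\binom dj\binom r{t-j}.$$

We use the standard bounds $\frac1{N+1}\exp(N\mathrm H(k/N))\le\binom Nk\le\exp(N\mathrm H(k/N))$. The function $d\,\mathrm H(j/d)+r\,\mathrm H((t-j)/r)$ is concave in $j$, with its maximum at $j=td/(r+d)\ge\alpha'd$. So for $j<\alpha'd$ it is at most its value at $\alpha'd$. Therefore

$$\psi\le(r+d+1)^2\exp\big(-rJ(\alpha',t/r,d/r)\big)=\exp\big(-rJ(\alpha',\beta,z)+o(r)\big).$$

For large $r$ this gives $1/(6\psi)\ge\exp((I(\alpha,\beta)-\epsilon)r)$, and Lemma 5 applies. ∎

### A.3 Proof of Theorem 2

Take $d=\lfloor s/2\rfloor\ge s/4$ and $\alpha'=\alpha+s/(8r)$. Then

$$\frac t{r+d}-\alpha=\frac{s-\alpha d}{r+d}\ge\frac s{4r}.$$

So the mean fraction of the fixed $d$-subset that lies in $X$ exceeds $\alpha'$ by at least $s/(8r)$. Hoeffding's (1963) bound for sampling without replacement gives

$$\psi\le\exp\Big(-2d\Big(\frac s{8r}\Big)^2\Big)\le\exp\Big(-\frac{s^3}{128r^2}\Big).$$

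Lemma 5 completes the proof. ∎
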